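\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Strong Duality for Non-Convex Quartic Problems\\ via a Two-Point Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of strong duality for the minimization of $q_0+q_1^2$, where $q_0$ and $q_1$ are possibly non-convex quadratic functions. This is the main theorem of a recent paper of Latorre. We restrict the objective to a line, factor a nonnegative polynomial in one variable, and apply the triangle inequality. An optimal dual variable is then given by a formula. The proof uses no S-lemma, convexity of a joint range, separating hyperplane or optimality conditions.

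The original statement also asserts that the primal infimum is attained, and an example shows that this part is false. Under exactly the original hypotheses we prove that the two optimal values are equal, and we determine when the infimum is attained. We also give a self-contained proof of strong duality for the minimization of a squared quadratic under one quadratic constraint, where the same correction is needed.
\end{abstract}

\section{Introduction}

This paper concerns the quartic problem
\begin{equation}\label{P}\tag{$P_{qp}$}
\inf_{x\in\real^n}\; f(x)=q_0(x)+q_1(x)^2
\end{equation}
and its constrained companion
\begin{equation}\label{PC}\tag{$P_{qq}$}
\inf_{x\in\real^n}\; q_1(x)^2\quad\text{s.t.}\quad q_2(x)\le 0,
\end{equation}
where $q_i(x)=x^TA_ix+2b_i^Tx+c_i$ and the symmetric matrices $A_i$ may be indefinite.

Latorre \cite{lat} obtains semidefinite duals of both problems by conjugating the square. His main result, \cite[Theorem 6]{lat}, states that if $A_0+\alpha A_1\succeq0$ for some $\alpha$ and the dual of (\ref{P}) has a solution, then the dual value equals $f(\bar x)$ for some $\bar x$. Theorem 7 of the same paper is the analogue for (\ref{PC}). Each statement makes two assertions: the duality gap is zero, and the primal infimum is attained. The second is false in this generality (Examples \ref{ex:one} and \ref{ex:two}), so the statements cannot be proved word for word. For the main theorem we prove the first assertion with no added hypothesis. This gives the whole conclusion in every instance in which it is true.

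Several routes to the absence of a gap are known. The argument in \cite{lat}, modelled on \cite[Appendix B]{bv}, takes a matrix multiplier for the dual, replaces it by a vector using the theory of the field of values \cite{dines,brick}, and then examines several degenerate cases. One can instead write (\ref{P}) as the minimization of $q_0(x)+z^2$ subject to $q_1(x)=z$ and apply the S-lemma with equality. Xia, Wang and Sheu \cite{xws} point out this reduction for the double-well problem, which is studied further in \cite{dw1,dw2}. The work then lies in the S-lemma with equality, whose proof in \cite{xws} combines its homogeneous version with a case analysis. If a minimizer is already known to exist, Mor\'e's global optimality conditions \cite{more} can be used after the same reduction, but they do not directly cover an unattained infimum. Finally, Nguyen, Sheu and Xia \cite{nsx} treat convex quadratic functions of two quadratics, including (\ref{PC}), which goes back to Ye and Zhang \cite{yz}. They use separation and the convexity of the joint range \cite{fbo}.

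Thus the equality of the optimal values follows from known results, and what we offer is a simpler proof. It rests on the inequality
\[
|q_1(x)-q_1(y)|\le\sqrt{f(x)-p}+\sqrt{f(y)-p},\qquad p=\inf f,
\]
which involves only two points and can therefore be checked on a line. We are not aware of an earlier proof of this kind. The contributions are:
\begin{itemize}
\item a proof of strong duality for (\ref{P}) that uses none of the results above, and treats attained and unattained infima at once;
\item a counterexample to attainment, together with an exact criterion for it;
\item an elementary proof of strong duality for (\ref{PC}), again by restriction to lines.
\end{itemize}

Section 2 recalls the dual problems and weak duality. Section 3 contains the strong duality results, and Section 4 concludes. The proofs of two textbook facts and of the attainment criterion are in Appendix \ref{app}.

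\medskip\noindent
{\bf Notations.} We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite matrices. An inequality between functions is meant on all of $\real^n$ unless a set is specified. A function is coercive if it tends to $+\infty$ as $\|x\|\to\infty$.

\section{Problem Definition and Weak Duality}

We use two standard facts, proved in Appendix \ref{app} for completeness.

\begin{proposition}\label{prop:facts}
\leavevmode
\begin{enumerate}
\item[(a)] For symmetric $A$, the matrix $\left[\begin{smallmatrix}A&b\\ b^T&c\end{smallmatrix}\right]$ is positive semidefinite if and only if $x^TAx+2b^Tx+c\ge0$ for all $x$.
\item[(b)] If a real polynomial $F$ in one variable is nonnegative on $\real$, then there is a complex polynomial $P$ with $F(t)=|P(t)|^2$ for all $t\in\real$.
\end{enumerate}
\end{proposition}

Put $Q_i=\left[\begin{smallmatrix}A_i&b_i\\ b_i^T&c_i\end{smallmatrix}\right]$ and $E=\operatorname{diag}(0,\dots,0,1)$. The dual of (\ref{P}) in \cite{lat} is
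\begin{equation}\label{D}\tag{$D_{qp}$}
\max_{\sigma,\gamma}\; g(\sigma,\gamma)=\gamma-\tfrac14\sigma^2
\quad\text{s.t.}\quad Q_0+\sigma Q_1-\gamma E\succeq0 .
\end{equation}
It comes from the Lagrangian
\begin{equation}\label{eq:L}
L(x,\sigma)=q_0(x)+\sigma q_1(x)-\tfrac14\sigma^2=f(x)-\bigl(q_1(x)-\tfrac12\sigma\bigr)^2 .
\end{equation}
By Proposition \ref{prop:facts}(a),
\begin{equation}\label{eq:feas}
(\sigma,\gamma)\text{ is feasible for (\ref{D})}\iff L(\cdot,\sigma)\ge g(\sigma,\gamma).
\end{equation}
Since $f\ge L(\cdot,\sigma)$, the value of any dual feasible point is a lower bound for $f$. This is weak duality.

The dual of (\ref{PC}) in \cite{lat} is
\begin{equation}\label{DC}\tag{$D_{qq}$}
\max_{\lambda,\sigma,\gamma}\; \gamma-\tfrac14\sigma^2
\quad\text{s.t.}\quad \lambda\ge0,\quad \sigma Q_1+\lambda Q_2-\gamma E\succeq0 .
\end{equation}
Its matrix constraint says that $\sigma q_1+\lambda q_2\ge\gamma$. Weak duality holds because, for every $\sigma$ and every $\lambda\ge0$,
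\begin{equation}\label{eq:wdc}
q_1^2\ge\sigma q_1+\lambda q_2-\tfrac14\sigma^2\quad\text{on } C=\{x: q_2(x)\le0\}.
\end{equation}

\section{Strong Duality Results}

\subsection{Quartic Polynomial Minimization}

The only assumption is the one made in \cite{lat}.

\begin{assumption}\label{ass}
The matrix $A_0+\alpha A_1$ is positive semidefinite for some $\alpha\in\real$.
\end{assumption}

\begin{lemma}[Two-point inequality]\label{lem:two}
Let Assumption \ref{ass} hold, let $p\in\real$ satisfy $f\ge p$, and put $r=\sqrt{f-p}$. Then
\[
|q_1(x)-q_1(y)|\le r(x)+r(y)\qquad\text{for all }x,y\in\real^n .
\]
\end{lemma}

\begin{proof}
Put $d=y-x$ and write $q_1(x+td)=at^2+bt+c$, so that $a=d^TA_1d$. The polynomial
\[
f(x+td)-p=a^2t^4+2ab\,t^3+(b^2+2ac+d^TA_0d)\,t^2+\cdots
\]
is nonnegative, so it equals $|P(t)|^2$ for a complex polynomial $P$. After multiplying $P$ by a constant of modulus one, we have $P(t)=at^2+\beta t+\delta$ with $\beta,\delta\in\mathbb{C}$.

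If $a\ne0$, the coefficient of $t^3$ gives $\operatorname{Re}\beta=b$. If $a=0$, the coefficient of $t^2$ gives $|\beta|^2-b^2=d^TA_0d=d^T(A_0+\alpha A_1)d\ge0$. In either case
\[
|q_1(y)-q_1(x)|=|a+b|\le|a+\beta|=|P(1)-P(0)|\le r(y)+r(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold and put $p=\inf f$. Problem (\ref{D}) has a solution if and only if $p>-\infty$, and every solution $(\bar\sigma,\bar\gamma)$ satisfies
\[
g(\bar\sigma,\bar\gamma)=p .
\]
Consequently $f(\bar x)=g(\bar\sigma,\bar\gamma)$ holds exactly when $\bar x$ is a global minimizer of $f$. Such a point exists if $A_0+\alpha A_1\succ0$ for some $\alpha$.
\end{theorem}

\begin{proof}
If $p=-\infty$, the dual is infeasible by weak duality. Otherwise put $r=\sqrt{f-p}$ and
\[
\tau=\sup_{x}\,\bigl(q_1(x)-r(x)\bigr).
\]
By Lemma \ref{lem:two}, $q_1(y)-r(y)\le\tau\le q_1(y)+r(y)$ for every $y$. Hence $\tau$ is finite and $(q_1-\tau)^2\le f-p$, which by (\ref{eq:L}) means $L(\cdot,2\tau)\ge p$. By (\ref{eq:feas}), the point $(2\tau,\,p+\tau^2)$ is dual feasible with value $p$, and by weak duality it is optimal.

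If $A_0+\alpha A_1\succ0$, then $f\ge L(\cdot,\alpha)$ is coercive and attains its infimum.
\end{proof}

This completes the proof of strong duality. The choice of $\tau$ is the familiar way of finding a common point of pairwise intersecting intervals, as in Helly's theorem on the line or in the extension step of the Hahn--Banach theorem.

\begin{remark}
Assumption \ref{ass} was used only for pairs with $(y-x)^TA_1(y-x)=0$. If $A_1\ne0$, the remaining pairs are dense, and Lemma \ref{lem:two} follows by continuity. So Theorem \ref{th:main} holds without Assumption \ref{ass} whenever $f$ has degree four.
\end{remark}

The rest of this subsection concerns attainment. A well-known polynomial with no minimizer satisfies all the hypotheses of \cite[Theorem 6]{lat}.

\begin{example}\label{ex:one}
Let $q_0=x_1^2$ and $q_1=x_1x_2-1$ on $\real^2$. The matrix
\[
A_0+\sigma A_1=\begin{bmatrix}1&\sigma/2\\ \sigma/2&0\end{bmatrix}
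\]
is positive semidefinite exactly when $\sigma=0$. Hence Assumption \ref{ass} holds, the dual feasible set is $\{(0,\gamma):\gamma\le0\}$, and $(0,0)$ solves (\ref{D}) with value $0$. However,
\[
f(x)=x_1^2+(x_1x_2-1)^2>0\quad\text{for every }x,
\]
so no $\bar x$ achieves the dual value. There is still no gap, since $f(t,1/t)=t^2$.

The argument of \cite{lat} fails here at its first step. The multiplier it requires is a matrix $Z\succeq0$ with $Z_{11}=0$ and $Z_{12}=Z_{33}=1$, and no such matrix exists.
\end{example}

In this example only one value of $\sigma$ is dual feasible. The next proposition, proved in Appendix \ref{app}, shows that attainment can fail in no other situation. Related results for one quadratic constraint are in \cite{hls} and \cite[Theorem 6]{wsn}.

\begin{proposition}\label{prop:att}
Let Assumption \ref{ass} hold and let $(\bar\sigma,\bar\gamma)$ solve (\ref{D}). The points with $f(x)=g(\bar\sigma,\bar\gamma)$ are exactly the solutions of
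\begin{equation}\label{eq:sys}
(A_0+\bar\sigma A_1)x=-(b_0+\bar\sigma b_1),\qquad 2q_1(x)=\bar\sigma .
\end{equation}
Such a point exists whenever (\ref{D}) has two feasible points with different values of $\sigma$.
\end{proposition}

\subsection{Quartic Minimization with a Quadratic Constraint}

For Problem (\ref{PC}), the fact we need on a line is the following. Choosing the better of two roots is a device also used in the rank-one decomposition of Sturm and Zhang \cite{sz}.

\begin{lemma}\label{lem:root}
Let $\varphi,\psi$ be real polynomials of degree at most two in one variable, with $\varphi(0)<0<\varphi(1)$. If $\varphi$ has degree two or $\psi$ is convex, then $\varphi$ has a real root $t$ with $\psi(t)\le\max\{\psi(0),\psi(1)\}$.
\end{lemma}

\begin{proof}
There is a root in $(0,1)$, and it works if $\psi$ is convex. Otherwise $\psi$ is concave and $\varphi$ has a second root, which lies outside $[0,1]$. One of the points $0,1$ then lies between the two roots. By concavity, the value of $\psi$ there is at least the smaller of its values at the roots.
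\end{proof}

\begin{theorem}\label{th:con}
Suppose that $q_2(\hat x)<0$ for some $\hat x$, and that $A_1\ne0$ or $A_2\succeq0$. Then (\ref{DC}) has a solution, and its optimal value is $p=\inf_C q_1^2$. The primal infimum is attained if $\sigma A_1+\lambda A_2\succ0$ for some $\sigma\in\real$ and $\lambda\ge0$.
\end{theorem}

\begin{proof}
The last assertion follows from (\ref{eq:wdc}), whose right-hand side is then coercive. By weak duality, it remains to find a dual feasible point with value $p$. If $p=0$, take $(0,0,0)$. Assume from now on that $m=\sqrt p>0$.

\emph{Step 1: $q_1$ has constant sign on $C$.} Suppose that $x,y\in C$ and $q_1(x)<0<q_1(y)$. Every point of $C$ is a limit of points with $q_2<0$. Otherwise it would be a local, hence global, minimizer of the quadratic $q_2$ with value $0$, contrary to $q_2(\hat x)<0$. So we may take $x$ and $y$ in the open set $\{q_2<0\}$. If $A_1\neq0$, a further small perturbation gives $(y-x)^TA_1(y-x)\ne0$.

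On the line $x+t(y-x)$, therefore, either $q_1$ has degree two or $q_2$ is convex. Lemma \ref{lem:root}, applied to the restrictions of $q_1$ and $q_2$, gives a zero of $q_1$ in $C$. This contradicts $p>0$. Changing the signs of $q_1$ and $\sigma$ if necessary, we may thus assume that $h=q_1-m\ge0$ on $C$.

\emph{Step 2: the multiplier.} Put
\[
\mu=\inf\Bigl\{\frac{h(x)}{-q_2(x)}\;:\;q_2(x)<0\Bigr\}\in[0,\infty).
\]
Then $h+\mu q_2\ge0$ on $C$. Suppose that this inequality fails at a point $y$, so that $q_2(y)>0$. Choose $\nu>\mu$ such that $k=h+\nu q_2$ is still negative at $y$. By the definition of $\mu$, there is also a point $x$ with $q_2(x)<0$ and $k(x)<0$.

If $q_2$ is affine on the line $x+t(y-x)$, then $h\ge0$ on a half of that line, so $h$ and $k$ are convex on the line. Hence Lemma \ref{lem:root} always applies to the restrictions of $q_2$ and $k$. It gives a point $z$ with $q_2(z)=0$ and $h(z)=k(z)<0$, contradicting $h\ge0$ on $C$.

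Thus $q_1+\mu q_2\ge m$ on $\real^n$. Multiplying by $2m$ shows that $(\lambda,\sigma,\gamma)=(2m\mu,\,2m,\,2m^2)$ is dual feasible, and its value is $m^2=p$.
\end{proof}

Both steps reprove known facts. Step 1 is a case of the result that the zero set of a non-affine quadratic cannot separate a quadratic sublevel set; see Nguyen and Sheu \cite{ns} and \cite[Lemma 5]{wsn}. Step 2 is Yakubovich's S-lemma. For earlier elementary proofs, in particular one based on a lemma of Yuan \cite{yuan}, see the survey \cite{pt}.

\begin{remark}
Theorem 7 of \cite{lat} assumes the Slater condition and Assumption \ref{ass}, although (\ref{PC}) contains no matrix $A_0$. With $A_2$ in the role of $A_0$, the assumption reads $A_2+\alpha A_1\succeq0$, which implies that $A_1\ne0$ or $A_2\succeq0$. Under any other reading, Theorem \ref{th:con} still covers every instance with $A_1\neq0$, that is, with a nonlinear inner map as required in \cite[Definition 2]{lat}. When $A_1=0$ some hypothesis is needed. For $q_1=x$ and $q_2=1-x^2$ on $\real$ the primal value is $1$, while dual feasibility forces $\lambda=\sigma=0$, so the dual value is $0$.
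\end{remark}

Attainment can fail for the constrained problem as well.

\begin{example}\label{ex:two}
Let $q_1=x_1x_2$ and $q_2=1+x_1^2-x_1x_2$. Then $A_1+A_2\succeq0$ and $q_2(1,3)<0$. On $C$ we have $x_1\ne0$ and $q_1\ge1+x_1^2>1$. The feasible points $(t,\,t+1/t)$, $t\neq0$, give $q_1=1+t^2$. So the primal infimum is $1$ and is not attained, although $(\lambda,\sigma,\gamma)=(2,2,2)$ solves (\ref{DC}) with value $1$.
\end{example}

\section{Conclusions}

Strong duality for $f=q_0+q_1^2$ says that the intervals with centres $q_1(x)$ and radii $\sqrt{f(x)-\inf f}$ have a common point. It is enough that they meet in pairs, and after a factorization in one variable this is the triangle inequality. The constrained problem also reduces to a statement about two points and the line through them.

The attainment claims of \cite{lat} need an extra hypothesis, and a positive definite combination of the matrices, as in Theorems \ref{th:main} and \ref{th:con}, is sufficient. All the numerical instances in \cite{lat} have $A_1\succ0$, so the original conclusions hold for them in full.

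\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:facts}]
(a) The quadratic function is the quadratic form of the matrix evaluated at $(x,1)$, and the multiples of such vectors are dense in $\real^{n+1}$.

(b) If $F=0$, take $P=0$. Otherwise the leading coefficient $\kappa$ of $F$ is positive, its real roots have even multiplicity, and its other roots occur in conjugate pairs. Thus $F(t)=\kappa\prod_j(t-z_j)(t-\bar z_j)$, and we take $P(t)=\sqrt\kappa\prod_j(t-z_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:att}]
By Theorem \ref{th:main}, $g(\bar\sigma,\bar\gamma)=p=\inf f$. By (\ref{eq:L}) and (\ref{eq:feas}) we have $p\le L(\cdot,\bar\sigma)\le f$, so $L(\cdot,\bar\sigma)$ is a convex quadratic with infimum $p$. Both terms on the right-hand side of
\[
f(x)-p=\bigl(L(x,\bar\sigma)-p\bigr)+\bigl(q_1(x)-\tfrac12\bar\sigma\bigr)^2
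\]
are nonnegative, and the first vanishes exactly when $\nabla_xL(x,\bar\sigma)=0$. This gives (\ref{eq:sys}).

Now let $\sigma_1\ne\sigma_2$ occur in dual feasible points. The functions $h_j=q_0+\sigma_jq_1$ are bounded below, so $M_j=A_0+\sigma_jA_1\succeq0$ for $j=1,2$. Along any direction in $N=\ker M_1\cap\ker M_2$, each $h_j$ is affine and bounded below, hence constant. Since $q_0$ and $q_1$ are linear combinations of $h_1$ and $h_2$, the function $f$ is also constant along $N$. It therefore suffices to minimize $f$ on $N^\perp$. There $M_1+M_2$ is positive definite, so $f\ge L\bigl(\cdot,\tfrac12(\sigma_1+\sigma_2)\bigr)$ is coercive on $N^\perp$ and attains its infimum.
\end{proof}

\end{document}
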